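# How Accurate Must Stored Q-Functions Be to Identify a Task?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with experience of many reinforcement learning tasks should be able to recognize a familiar task more cheaply than it can learn a new one. Liu, Guo and Brunskill proposed recognizing tasks by their optimal Q-functions, which are assumed to differ by a gap $\Gamma$. Stored Q-functions are only estimates, and we ask how large their max-norm error $\eta$ may be. For an agent with $A$ actions and discount $\gamma$ that can restart at an informative state–action pair, there is a sharp threshold,

$$\eta^*=\frac{\Gamma}{2}\cdot\frac{1-\gamma}{1-\gamma/A}.$$

Below it, the cost of identification is independent of the state space. For every fixed error between $\eta^*$ and $\Gamma/2$, the worst-case cost is $\Theta(N/\log N)$, where $N$ is the covering number. The upper bound comes from a new estimator of optimal values that uses a sublinear number of transitions. With a simulator, the jump is replaced by exponential growth in $\log_\gamma(1-2\eta/\Gamma)$.

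**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Experience is most useful to an agent that can tell when it applies. A robot or a treatment planner facing a series of Markov decision processes (MDPs) may already hold a good solution to the current one, and need only find out which solution that is. In this paper we quantify how precise its memory must be for this to be easier than starting again.

Liu, Guo and Brunskill [14] study continuous-state tasks that fall into $C$ clusters. The first phase of their algorithm, COMRLI, estimates each cluster's optimal Q-function to within a constant fraction of the gap $\Gamma$ between clusters. The second phase identifies a new task by returning repeatedly to an *informative pair*, where two estimates disagree, and running their greedy policies. The stated cost of identification does not involve the covering number of the state space.

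As long as the error is below $\Gamma/2$, the stored functions determine the identity of a task uniquely. It does not follow that they reveal it quickly. The agent observes returns of policies, and does not observe optimal values. We therefore ask: *at what error does a library of Q-functions stop making identification cheap, and what does identification cost beyond that point?*

We answer in three steps. First, rollouts of a suitably randomized policy succeed at every error below $\eta^*$. Second, above $\eta^*$ every algorithm needs $\Omega(N/\log N)$ transitions, even with two clusters and logarithmic diameter. Third, this rate is attained, because an optimal value can be estimated from $O(N/\log N)$ transitions with no library at all. We also determine how much it helps to be able to revisit arbitrary states.

## 2. RELATED WORK

Most guarantees for task identification assume stored models that are separated in their rewards or transitions [2, 3, 5, 17]. Identification from Q-functions is due to [14]. The classical loss bound for greedy policies [21] justifies a rollout test when $\eta<\Gamma(1-\gamma)/2$. We know of no earlier lower bound for this problem, and of no sublinear guarantee from trajectories at larger errors. Inexact Q-functions have also been studied as advice for regret minimization [10], and misspecified linear value classes can make control exponentially hard [7].

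The rate $N/\log N$ is familiar from tolerant distribution testing and from estimating unseen species [4, 18, 23, 24]. We borrow two tools from that literature: moment matching for lower bounds, and signed polynomial weights for upper bounds. Laguerre polynomials appear in the latter role in [18]. Related methods have been applied to one-step problems in off-policy evaluation [15] and causal inference [25]. Sublinear estimation of an optimal value is known for linear contextual bandits under distributional assumptions [12]. To our knowledge, ours is the first such result from trajectories in general multi-step MDPs.

Our estimator imitates sparse sampling [11], which ordinarily needs a simulator. Our rollout policy is the sparsemax map [16], used in regularized MDPs in [13]. The simulator upper bound combines lookahead and periodic policies [8, 20] with multilevel Monte Carlo [9], whose use for nested expectations and Bellman equations is established [1, 22]. See also [6] on the cost of computing a single optimal value.

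## 3. PROBLEM SETTING

A task is an MDP with a measurable state space, $A\ge2$ actions, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Write $B=1/(1-\gamma)$. The optimal value functions of the current task are $Q^*$ and $V^*$. The value of taking the state–action pair $x$ and then following a policy $\pi$ is $Q^\pi(x)$.

The agent holds a *library* of functions $Q_1,\dots,Q_C$ from state–action pairs to $[0,B]$. For each $i\ne j$ the library specifies an informative pair $x_{ij}$, called the *anchor*, with

$$|Q_i(x_{ij})-Q_j(x_{ij})|\ge\Gamma .$$

The task satisfies $\|Q^*-Q_{i^*}\|_\infty\le\eta$ for some $i^*$, where $\eta<\Gamma/2$ is known. Its dynamics and rewards are otherwise unknown. The agent must output $i^*$, and its cost is the worst-case number of transitions it samples.

We consider two forms of access.

- With **restarts**, the agent follows a trajectory and may return to the state of an anchor at any time. This models the navigation in the second phase of COMRLI. Returns are free here. If each takes $D$ expected steps, our upper bounds grow by a factor of at most $D+1$ in expectation.
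- With a **simulator**, the agent may sample a transition from any state–action pair.

## 4. ALGORITHM

All our algorithms reduce identification to duels between two candidates. We call a duel *reliable* if, whenever $i^*$ takes part, it wins with probability at least $1-\delta/C$.

> **Algorithm 1: Identify**
>
> 1. Let candidate 1 be the champion.
> 2. For $j=2,\dots,C$, hold a duel between the champion and $j$. The winner becomes champion.
> 3. Return the champion.

With reliable duels, Algorithm 1 returns $i^*$ with probability at least $1-\delta$. From now on we consider one duel, with anchor $x=(s_0,a_0)$, and name its candidates so that $Q_i(x)\ge Q_j(x)+\Gamma$.

### 4.1 Assumptions and definitions

Only the algorithm of Section 4.3 needs regularity in the state.

**Definition 1.** A *$\xi$-partition* is a known measurable partition of the state space into cells, on each of which $Q^*(\cdot,a)$ varies by at most $\xi$ for every action $a$.

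A finite MDP has a $0$-partition into single states. If $Q^*$ is $L_Q$-Lipschitz, as in [14, 19], any cover by $N$ balls of radius $\xi/(2L_Q)$ gives a $\xi$-partition with $N$ cells. We assume no smoothness of the transitions.

**Definition 2.** For $\eta>0$, the *hedged policy* of $Q_i$ is

$$\pi_i(a\mid s)=\frac{(Q_i(s,a)-t(s))_+}{2\eta},$$

where $t(s)$ makes the probabilities sum to one. For $\eta=0$ it is the greedy policy.

### 4.2 Accurate libraries

For small errors, we check whether a policy earns more than candidate $j$ allows.

> **Algorithm 2: Rollout Duel**
>
> **Require:** a policy $\pi$ and a margin $\Delta>0$.
>
> 1. Generate $\lceil 8B^2\Delta^{-2}\ln(2C/\delta)\rceil$ trajectories of length $\lceil B\ln(4B/\Delta)\rceil$ that begin with $x$ and then follow $\pi$.
> 2. Return $i$ if their mean discounted return exceeds $Q_j(x)+\eta+\Delta/2$. Otherwise return $j$.

### 4.3 Inaccurate libraries

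For larger errors, we estimate $Q^*(x)$ to an accuracy $\epsilon$, using a partition with $N$ cells. Choose positive integers $T$ and $m$ with

$$\gamma^TB\le\epsilon/8,\qquad B^2\sqrt{A/m}\le\epsilon/8 .$$

Form a tree whose edges carry actions. There is one edge at depth 1, carrying $a_0$. Each edge of depth less than $T$ has $m$ child edges for each action. The number $K$ of edges does not depend on $N$.

**Definition 3.** *Experiment $e$* restarts at $s_0$, plays the actions on the path from the root through edge $e$, and records the last transition as a triple (cell, reward, next cell). Let $d_e$ be the law of the first cell, and $P_e(\cdot\mid c)$ the conditional law of the other two entries.

If $e'$ is a child of $e$, then $d_{e'}$ is the law of the next cell in experiment $e$.

A *labelling* gives each edge a reward $r_e$ and a next cell $c'_e$. Let $c_e$ be the next cell of the parent edge, or the cell of $s_0$ for the top edge. Define

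$$v_e=r_e+\gamma U_e,\qquad U_e=\max_a\frac1m\sum_{\text{children }e'\text{ carrying }a}v_{e'},$$

with $U_e=0$ at depth $T$. Let $F\in[0,B]$ be the value $v_e$ of the top edge.

Given kernels $R=(R_e)$, possibly signed, write $\langle F,R\rangle$ for the integral of $F$ against $\prod_eR_e(dr_e,dc'_e\mid c_e)$. This expression is linear in each $R_e$.

> **Algorithm 3: Signed Sparse Sampling**
>
> **Require:** $\epsilon$ and a partition with $N\ge 2^{8K}$ cells, some possibly empty.
>
> 1. Set $L=\lfloor\log_2N/(8K)\rfloor$ and $n=8BKN/(\epsilon L)$. Take the weights $w$ of Lemma 4.
> 2. Independently for each edge $e$, run experiment $e$ a Poisson$(n)$ number of times. Call the records *batch $e$*.
> 3. Let $Y_e(c)$ count the records in batch $e$ that start in cell $c$. Let $\bar P_e(\cdot\mid c)$ be their empirical law of (reward, next cell), or zero if there are none.
> 4. Set $\hat P_e(\cdot\mid c)=w(Y_e(c))\,\bar P_e(\cdot\mid c)$ and return $\hat Q=\langle F,\hat P\rangle$.

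### 4.4 Motivation for signed weights

Sparse sampling needs several transitions from each state that it meets. With $o(N)$ trajectories, most cells may be missing from a given batch, so most attempts to label the tree from the data break off. Inverse probability weights could compensate, but the visit probabilities of rare cells cannot be estimated. Signed weights give a multiplier that is zero on unseen cells, yet has expectation close to one once the expected count is well above $1/L$. A separate batch for each edge lets these expectations multiply across the tree.

## 5. THEORETICAL GUARANTEES

**THEOREM 1.** *Let $\eta^*=\frac{\Gamma(1-\gamma)}{2(1-\gamma/A)}$, and suppose the agent has restarts.*

*(a) If $\eta<\eta^*$, put $\Delta=\Gamma(1-\eta/\eta^*)$. On any state space, the task can be identified with probability $1-\delta$ at cost*

$$O\!\left(\frac{CB^3}{\Delta^2}\,\ln\frac{4B}{\Delta}\,\ln\frac{2C}{\delta}\right).$$

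*(b) Suppose $\eta<\Gamma/2$ and the agent has a $\xi$-partition with $N\ge2$ cells, where $\xi=(\Gamma-2\eta)/(32B)$. The task can be identified with probability $1-\delta$ at cost at most*

$$c_1\,C\,\frac{N}{\log N}\,\ln\frac{2C}{\delta}.$$

*(c) Suppose $\eta^*<\eta<\Gamma/2$ and $\Gamma\le B/4$. For every large $N$ there is a library with $C=2$, on at most $N$ states, for which identification with probability $2/3$ costs at least $c_2N/\log N$. This holds even if all tasks have diameter $O(\log N)$.*

*The positive constants in (b) and (c) depend only on $A,\gamma,\Gamma$ and $\eta$.*

Here the diameter is the largest, over ordered pairs of states, of the least expected travel time between them.

**THEOREM 2.** *Let $k=\lfloor\log_\gamma(1-2\eta/\Gamma)\rfloor$, and suppose the agent has a simulator. On any state space, the task can be identified with probability $1-\delta$ at cost*

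$$(c_0A\log_2A)^{k+1}\cdot C\ln\frac{2C}{\delta}\cdot\mathrm{poly}\!\left(B,\frac1{\Gamma-2\eta}\right),$$

*where $c_0$ is absolute. If $k\ge1$ and $\eta\le1/3$, success probability $2/3$ can require cost $A^k/3$, even with $C=2$ and known deterministic transitions.*

Before the proofs, we compare these bounds with the accuracy used in COMRLI. Lemma 4 of [14] guarantees $\eta=5\Gamma/16$, which exceeds $\eta^*$ for every $A$ once $\gamma>6/11$. For example, with $A=7$, $\gamma=0.95$ and $\Gamma=1$, the threshold is about $0.029$. At error $5/16$ we have $k=19$, so even a simulator may need more than $10^{15}$ calls.

This is not a counterexample to the main theorem of [14], where tasks in a cluster share a model and their samples are kept. It shows that a max-norm guarantee of that size cannot by itself support fast identification. Theorem 1(a) gives the accuracy that can.

### 5.1 Lemmas

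**LEMMA 1.** *If $\|Q^*-Q_i\|_\infty\le\eta$, then $Q^{\pi_i}(x)\ge Q^*(x)-2\eta\gamma B(1-1/A)$.*

PROOF. The case $\eta=0$ is immediate. Otherwise fix $s$, write $q=Q_i(s,\cdot)$ and $p=\pi_i(\cdot\mid s)$, and let $a$ be an optimal action. Then

$$V^*(s)-\sum_bp_bQ^*(s,b)\le\sum_{b\ne a}p_b(q_a-q_b+2\eta)=q_a-p\cdot q+2\eta(1-p_a).$$

Definition 2 gives $q_a-2\eta p_a\le t(s)$ and $p\cdot q=t(s)+2\eta\|p\|_2^2$. The one-step loss is therefore at most $2\eta(1-\|p\|_2^2)\le2\eta(1-1/A)$. Sum the discounted losses from the second step onward. □

**LEMMA 2.** *Algorithm 2 is reliable if $Q^\pi(x)\ge Q_j(x)+\eta+\Delta$ whenever $i^*=i$.*

PROOF. If $i^*=j$, every policy has $Q^\pi(x)\le Q^*(x)\le Q_j(x)+\eta$. Truncation changes the expected return by at most $\Delta/4$. By Hoeffding's inequality, the sampling error is below $\Delta/4$ with probability at least $1-\delta/C$. □

The next four lemmas analyze Algorithm 3.

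**LEMMA 3.** *For a $\xi$-partition with $\xi\le\epsilon/(8B)$, we have $|\langle F,P\rangle-Q^*(x)|\le\epsilon/2$. Moreover, $c_e$ has law $d_e$ when the tree is labelled by the kernels $P$.*

PROOF. The second claim follows by induction on depth from the remark after Definition 3.

Choose a representative of each cell, using $s_0$ for its own cell. Let $\bar Q$ and $\bar V$ be $Q^*$ and $V^*$ at the representatives. Suppose edge $e$ carries action $a$ and $d_e(c)>0$. The kernel $P_e(\cdot\mid c)$ is a mixture of true transitions from states in $c$, so the Bellman equation gives

$$\Big|\int\big(r+\gamma\bar V(c')\big)\,P_e(dr,dc'\mid c)-\bar Q(c,a)\Big|\le2\xi .$$

Let $b_t$ be the largest value of $\mathbb E[\,|U_e-\bar V(c'_e)|\mid c'_e]$ over edges of depth $t$ and cells of positive probability. Then $b_T\le B$.

Given $c'_e$, the values of the children of $e$ are independent and lie in $[0,B]$. A child carrying $a$ has mean within $2\xi+\gamma b_{t+1}$ of $\bar Q(c'_e,a)$. Each of the $A$ averages in $U_e$ has variance at most $B^2/m$. Hence

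$$b_t\le2\xi+\gamma b_{t+1}+B\sqrt{A/m}.$$

The error at the top edge is at most

$$2\xi+\gamma b_1\le\gamma^TB+2\xi B+B^2\sqrt{A/m}\le\epsilon/2.\qquad\square$$

**LEMMA 4.** *For each integer $L\ge1$ there are weights $w(0),w(1),\dots$ with $w(0)=0$, $|w|\le4^L$, and $w(j)=1$ for $j\ge2L$, such that for $Y\sim\mathrm{Poisson}(\lambda)$,*

$$\mathbb Ew(Y)=1-\psi(\lambda),\qquad0\le\psi(\lambda)\le\min\Big\{1,\frac2{L\lambda}\Big\}.$$

PROOF. The Laguerre polynomial $y_L(t)=\sum_j\binom Lj(-t)^j/j!$ satisfies

$$ty_L''+(1-t)y_L'+Ly_L=0,\qquad-y_L'=\sum_{j<L}y_j .$$

Both identities can be checked on coefficients. Put $f=y_L^2+t(y_L')^2/L$. Then $f(0)=1$ and $f'=(2t-1)(y_L')^2/L\le2f$ for $t\ge0$, so $f\le e^{2t}$.

Let $p=-y_L'/L$. The bound on $f$ gives $e^{-2t}p(t)^2\le1/(Lt)$. Applied to each smaller degree, it gives $|y_j(t)|\le e^t$, so also $e^{-t}|p(t)|\le1$. Thus $\psi(\lambda)=e^{-\lambda}p(\lambda/2)^2$ obeys the stated bounds.

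The coefficient of $t^j/j!$ in $p$ is $p_j=(-1)^j\binom L{j+1}/L$, and $|p_j|\le2^{L-1}$. The coefficient of $\lambda^j/j!$ in $p(\lambda/2)^2$ is

$$u_j=2^{-j}\sum_{l=0}^j\binom jlp_lp_{j-l}.$$

We have $u_0=1$, $|u_j|\le4^{L-1}$, and $u_j=0$ for $j\ge2L$. Since $\mathbb Eu_Y=\psi(\lambda)$, we may take $w(j)=1-u_j$. □

Large weights are harmless only if no single record carries much mass. Let $\hat d_e$ be the sub-probability distribution obtained by passing the cell of $s_0$ through the unweighted kernels $\bar P$ of the strict ancestors of $e$.

**LEMMA 5.** *With $\ell=25\ln N$, every edge satisfies*

$$\mathbb E\sum_c\frac{\hat d_e(c)^2}{1+nd_e(c)}\le\frac{(2\ell^2)^T}{n}+\frac{4K}{N^2}.$$

PROOF. A Poisson variable $Y$ of mean $\lambda$ satisfies

$$(1+\lambda)/\ell\le1+Y\le\ell(1+\lambda)\tag{1}$$

except with probability at most $2N^{-3}$. The lower bound is trivial if $1+\lambda\le\ell$, and otherwise follows from $\Pr(Y\le\lambda/2)\le e^{-\lambda/8}$. The upper bound follows from $\Pr(Y\ge y)\le e^{2\lambda-y}$.

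Apply (1), in every batch, to the number of records starting in each cell and the number ending in each cell. All these bounds hold except with probability at most $4K/N^2$. On that event we claim that each edge of depth $t$ satisfies

$$\hat d_e(c)\le(2\ell^2)^{t-1}\,\frac{1+nd_e(c)}n .\tag{2}$$

At depth 1 this holds because $\hat d_e=d_e$. Assume it for $e$. A record of batch $e$ starting in $c$ passes on mass

$$\frac{\hat d_e(c)}{Y_e(c)}\le\frac{2\hat d_e(c)}{1+Y_e(c)}\le\frac{2\ell(2\ell^2)^{t-1}}n .$$

For a child $e'$, the number of records of batch $e$ ending in $c'$ is Poisson with mean $nd_{e'}(c')$. By (1) it is at most $\ell(1+nd_{e'}(c'))$. This proves (2) for $e'$.

Since $\sum_c\hat d_e(c)\le1$, the sum in the lemma is at most $(2\ell^2)^T/n$ on the good event, and at most 1 otherwise. □

**LEMMA 6.** *Fix $A,\gamma$ and $\epsilon$. Given an $\epsilon/(8B)$-partition, with probability $1-o(1)$ as $N\to\infty$, Algorithm 3 uses $O(N/\log N)$ transitions and returns $\hat Q$ with $|\hat Q-Q^*(x)|\le\epsilon$. The bounds are uniform over tasks.*

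PROOF. *Bias.* We have $\mathbb E\hat P_e(\cdot\mid c)=(1-\psi(nd_e(c)))P_e(\cdot\mid c)$. Independence of the batches and linearity in each kernel give

$$\mathbb E\hat Q=\Big\langle F\prod_e\big(1-\psi(nd_e(c_e))\big),\,P\Big\rangle .$$

By Lemmas 3 and 4,

$$|\mathbb E\hat Q-\langle F,P\rangle|\le B\sum_e\sum_cd_e(c)\,\psi(nd_e(c))\le\frac{2BKN}{Ln}=\frac\epsilon4 .$$

*Variance.* Condition on all batches except batch $e$. Then

$$\hat Q=\sum_cw(Y_e(c))\int g_c\,d\bar P_e(\cdot\mid c),$$

where $g_c(r,c')$ is the integral of $F\,\mathbf 1\{c_e=c\}$ against all the other kernels, with the label of $e$ fixed at $(r,c')$. Each unweighted kernel has mass at most one, so

$$|g_c|\le G_c:=B\,4^{L(K-1)}\,\hat d_e(c).$$

By Poisson splitting, the terms for different cells are independent.

Consider the deviation of term $c$ from $\int g_c\,dP_e(\cdot\mid c)$, given $Y_e(c)=y$. If $y<2L$, the deviation is at most $2\cdot4^LG_c$. If $y\ge2L$, the weight is one and the mean squared deviation is at most $G_c^2/y$. In both cases the mean squared deviation is at most $8L\,4^{2L}G_c^2/(y+1)$. A Poisson variable of mean $\lambda$ has $\mathbb E\frac1{Y+1}\le\frac2{1+\lambda}$.

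The Efron–Stein inequality bounds the variance of a function of independent batches by the sum of its expected variances in one batch, given the others. Therefore

$$\operatorname{Var}\hat Q\le16LB^2\,4^{2LK}\sum_e\mathbb E\sum_c\frac{\hat d_e(c)^2}{1+nd_e(c)} .$$

Our choices give $4^{2LK}\le\sqrt N$ and $n=\Theta(N/\log N)$. By Lemma 5, the variance is at most $N^{-1/2}(\log N)^{O(1)}$.

Chebyshev's inequality gives $|\hat Q-\mathbb E\hat Q|\le\epsilon/4$ with probability $1-o(1)$. Together with the bias bound and Lemma 3, this proves the accuracy claim. The number of experiments is Poisson with mean $Kn$, so the cost is at most $2TKn$ with probability $1-o(1)$. □

The next lemma supplies the moment matching for the lower bound.

**LEMMA 7.** *Let $0<\tau<1$ and let $L\ge1$ be an integer. There is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[\tau/(22L),L/22]$, with $|\sigma|$ a probability measure, such that*

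$$\int\lambda\,d\sigma_-\le4\tau\int\lambda\,d|\sigma|,\qquad\sum_{j\ge2}\Big|\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\sigma\Big|\le4^{-L}.$$

PROOF. Put $b=1/(22L)$. Apply Lagrange interpolation at the nodes $l^2b$, $0\le l\le L$. Every polynomial $p$ of degree at most $L$ with $p(0)=0$ satisfies $p(\tau b)=\sum_{l=1}^L\omega_l\,p(l^2b)$, where

$$|\omega_l|\le\frac\tau{l^2}\prod_{\substack{1\le j\le L\\j\ne l}}\frac{j^2}{|l^2-j^2|}=\frac\tau{l^2}\cdot\frac{2(L!)^2}{(L-l)!\,(L+l)!}\le\frac{2\tau}{l^2}.$$

Let $\sigma$ be the positive multiple of

$$\delta_{\tau b}-\sum_{l=1}^L\frac{\tau\omega_l}{l^2}\,\delta_{l^2b}$$

for which $|\sigma|$ has mass one. Then $\lambda\,d\sigma$ is a positive multiple of $\delta_{\tau b}-\sum_l\omega_l\delta_{l^2b}$. Since $\sum_l|\omega_l|<4\tau$, the first inequality follows.

The interpolation identity also gives $\int\lambda^t\,d\sigma=0$ for $2\le t\le L+1$. Expand $e^{-\lambda}$ and collect terms of total degree $t$. The second sum is then at most

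$$\sum_{t\ge L+2}\frac{(L/11)^t}{t!}\le\sum_{t\ge L+2}(e/11)^t\le4^{-L}.\qquad\square$$

Our last lemma is a form of multilevel Monte Carlo with explicit dependence on depth and on $A$. Let $\mathcal T$ be the task's Bellman optimality operator on Q-functions, and let $F_h=\mathcal T^hQ_i$.

**LEMMA 8.** *For any state $s$ and $0<\zeta\le B$, a simulator yields estimates with $\mathbb E\max_a|\hat F_h(s,a)-F_h(s,a)|\le\zeta$ at cost at most $(c_0A\log_2A)^h(2B/\zeta)^5$.*

PROOF. Let $p=\max\{2,\lceil\log_2A\rceil\}$. Define estimators at each level $n\ge0$ by $\hat F_{0,n}=Q_i$, $\hat V_{h,n}=\max_a\hat F_{h,n}$, and

$$\hat F_{h,n}(s,a)=\sum_{l=0}^n\big[\text{mean of }p\,16^{n-l}\text{ independent copies of }X_l\big].$$

Each copy uses a fresh transition $(r,s')$ from $(s,a)$ and fresh recursive calls, with

$$X_0=r+\gamma\hat V_{h-1,0}(s'),\qquad X_l=\gamma\big(\hat V_{h-1,l}(s')-\hat V_{h-1,l-1}(s')\big)\quad(l\ge1).$$

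We show by induction on $h$ that the maximum error over actions has $L^p$ norm at most $B\,26^h2^{-n}$. This is trivial for $h=0$. For $h\ge1$ put $E=B\,26^{h-1}$. The expectations telescope, so the bias is at most $E2^{-n}$. Also $\|X_l\|_p\le3E2^{-l}$.

By symmetrization and Khintchine's inequality, the centered mean of $M$ independent copies of $X$ has $L^p$ norm at most $2\sqrt{p/M}\,\|X\|_p$. The sampling error for one action is therefore at most

$$\sum_{l=0}^n6E\,2^{-l}4^{-(n-l)}\le12E\,2^{-n}.$$

Taking the maximum over actions multiplies the total, $13E2^{-n}$, by at most $A^{1/p}\le2$. This completes the induction.

The cost for all actions satisfies $\kappa_{0,n}=0$ and

$$\kappa_{h,n}\le Ap\sum_{l=0}^n16^{n-l}(1+2\kappa_{h-1,l}),$$

so $\kappa_{h,n}\le(6Ap)^h32^n$ by induction. Take the least $n$ with $B\,26^h2^{-n}\le\zeta$. □

### 5.2 Proofs of the Main Theorems

PROOF OF THEOREM 1(a). If $i^*=i$, Lemma 1 gives

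$$Q^{\pi_i}(x)-Q_j(x)-\eta\ge\Gamma-2\eta-2\eta\gamma B(1-1/A)=\Gamma(1-\eta/\eta^*).$$

Apply Lemma 2 with the hedged policy, and run Algorithm 1. □

PROOF OF THEOREM 1(b). Take $\epsilon=(\Gamma-2\eta)/4$. Run Algorithm 3, stopping with an arbitrary answer if it reaches $2TKn$ transitions before finishing. By Lemma 6 it is $\epsilon$-accurate with probability at least $2/3$ once $N$ exceeds a constant. For smaller $N$, add empty cells.

The median of $O(\ln(2C/\delta))$ runs is $\epsilon$-accurate with probability $1-\delta/C$. Compare it with $(Q_i(x)+Q_j(x))/2$. If $i^*\in\{i,j\}$, then $Q^*(x)$ lies on the correct side of this midpoint by at least $\Gamma/2-\eta=2\epsilon$. The duel is therefore reliable. □

PROOF OF THEOREM 1(c). We construct two distributions over tasks, check that they fit the two library entries, and show that they cannot be told apart.

Fix $\alpha$ with $\eta^*<\alpha<\min\{\eta,1/4\}$. This is possible because $\eta^*<\Gamma/B\le1/4$. Put

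$$\tau=\frac{\min\{\eta-\alpha,1\}}{6B},\qquad\bar r=\frac12-\alpha+\frac{2\alpha}A,\qquad\beta=2\alpha\Big(1-\frac1A\Big).$$

Let $S=2^L$ be the largest power of two with $5S\le N$.

*The tasks.* There are $S$ *ordinary* states, with Bernoulli rewards. At a *flat* state every action has mean $\bar r$. At a *live* state one action, chosen uniformly and independently, has mean $\frac12+\alpha=\bar r+\beta$, and the others have mean $\frac12-\alpha$. A single visit to either kind of state thus yields a Bernoulli$(\bar r)$ reward.

For each ordinary state draw $\lambda_s$ independently from the measure $|\sigma|$ of Lemma 7. Call $s$ positive or negative according to the sign of $\sigma$ at $\lambda_s$. Under hypothesis 1 exactly the positive states are live. Under hypothesis 2 exactly the negative states are live.

The anchor $x=(s_0,a_0)$ is at a separate state and has Bernoulli$(\bar r)$ reward. From the anchor, and from every action at an ordinary state, the next state is drawn independently of the reward from

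$$d(s_0)=\tau,\qquad d(s)=(1-\tau)\lambda_s/\Lambda,\qquad\Lambda=\sum_s\lambda_s .$$

To make the diameter small, we add deterministic passages with zero reward.

- The other actions at $s_0$ lead to the root of a binary tree with $S$ leaves.
- One uniformly chosen leaf, the *door*, leads to the root of a second binary tree of depth $L$, whose leaves are the ordinary states.
- Every other leaf of the first tree leads into a common chain of $L$ states, which ends at $s_0$.

In the trees, surplus actions duplicate one branch. There are at most $5S$ states. Every state reaches $s_0$ in $O(L+1/\tau)$ expected steps, and $s_0$ reaches every state in $O(L)$ steps.

*The library.* At pairs in the first tree, and at the other actions of $s_0$, we have $Q^*\le\gamma^LB=o(1)$. Set both library functions to zero there. For large $N$ this error is below $\eta$, and $V^*(s_0)=Q^*(x)$.

Let $\theta$ be the $d$-mass of the live states. At the anchor and at ordinary states,

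$$Q^*(s,a)=r(s,a)+\gamma W,\qquad W=B(\bar r+\beta\theta),$$

where $r(s,a)$ is the mean reward. Put $W_1=B(\bar r+\beta)$ and $W_2=B\bar r$. On ordinary states, let $Q_i$ be the constant $q_i=\frac12+\gamma W_i$. At the anchor set

$$Q_1(x)=\bar r+\gamma W_1+\alpha,\qquad Q_2(x)=\bar r+\gamma W_2-\alpha .$$

The gap at the anchor is $2\alpha+\gamma B\beta=\Gamma\alpha/\eta^*\ge\Gamma$. At a pair in the chain or the second tree that is $t$ steps from its exit, set $Q_i=\gamma^tq_i$. The library takes values in $[0,B]$ and does not depend on any random choice.

Since $\tau/(22L)\le\lambda_s\le L$, Lemma 7 and Chebyshev's inequality show that, with probability $1-o(1)$, negative states carry at most a $5\tau$ fraction of $\Lambda$. On this event, $\theta\ge1-6\tau$ under hypothesis 1 and $\theta\le5\tau$ under hypothesis 2. Under hypothesis $i$ we therefore have $|W-W_i|\le6\tau B\le\eta-\alpha$.

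It follows that $|Q^*-Q_i|\le\eta$ at the anchor and at ordinary states. Also $|V^*(s)-q_i|\le\eta$ when $s$ is ordinary or equal to $s_0$. In the chain and the second tree, $Q^*$ equals $\gamma^tV^*(s)$ for such an $s$. Hence $\|Q^*-Q_i\|_\infty\le\eta$.

*Indistinguishability.* Suppose the agent samples at most $n_0=S\tau/(44L)$ transitions. It finds the door with probability at most $n_0/S=o(1)$. We may therefore analyze the interaction in which the door behaves like every other leaf.

Generate in advance a list of Poisson$(\Lambda)$ independent states with law $\lambda_s/\Lambda$. Whenever a transition goes to an ordinary state, use the next entry. Since $\Lambda\ge2n_0\to\infty$, the list runs out with probability $o(1)$. End the interaction if it does. Given the $\lambda_s$, the multiplicities $Y_s$ in the list are independent Poisson$(\lambda_s)$ variables.

Let $O_s$ consist of $Y_s$ and, if $Y_s\ge2$, whether $s$ is live. Given all the $O_s$, the interaction has the same law under both hypotheses:

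- The order of the list is uniform.
- The best actions of repeated live states are uniform and independent.
- A state listed once is acted in at most once, and gives a Bernoulli$(\bar r)$ reward whether or not it is live.

Under each hypothesis the $O_s$ are independent and identically distributed. The outcomes $Y_s=0$ and $Y_s=1$ have the same probabilities under both. For $j\ge2$, the probabilities of $(j,\text{live})$ differ by $\int e^{-\lambda}\lambda^j/j!\,d\sigma$, and those of $(j,\text{flat})$ differ by its negative. By Lemma 7, the joint laws are within total variation $S\,4^{-L}=1/S$.

Averaged over the two hypotheses, the agent thus succeeds with probability at most $\frac12+o(1)$. The drawn task fits the library with probability $1-o(1)$, so on some such task the success probability is below $2/3$. Finally, $n_0=\Omega(N/\log N)$. □

Replacing the states by short, well-separated intervals, on each of which the model is constant, gives the same lower bound for continuous-state tasks with Lipschitz $Q^*$.

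PROOF OF THEOREM 2. *Upper bound.* Put $\Delta=(\Gamma-2\eta)/(2B)$ and $\zeta=\Delta/(2B)$. Let $\pi$ act in blocks of $k+2$ steps. At step $t=0,\dots,k+1$ of a block, it maximizes a fresh estimate of $F_{k+1-t}$ from Lemma 8. Each choice loses at most $2\zeta$ in the expected value of that function. For a block starting at $s$,

$$\max_aF_{k+1}(s,a)\le\mathbb E\Big[\sum_{t=0}^k\gamma^tr_t+\gamma^{k+1}Q_i(s_{k+1},a_{k+1})\Big]+2\zeta\sum_{t=0}^{k+1}\gamma^t .$$

Suppose $i^*=i$. By contraction, the left side is at least $V^*(s)-\gamma^{k+1}\eta$. On the right, $Q_i\le Q^*+\eta$. Summing over blocks gives

$$V^\pi\ge V^*-\frac{2\gamma^{k+1}\eta}{1-\gamma^{k+2}}-2\zeta B,$$

and hence

$$Q^\pi(x)-Q_j(x)-\eta\ge\Gamma-\frac{2\eta}{1-\gamma^{k+2}}-\Delta .$$

The definition of $k$ gives $\gamma^{k+2}\Gamma\le\gamma(\Gamma-2\eta)$. Therefore $\Gamma(1-\gamma^{k+2})-2\eta\ge2\Delta$, and the right side above is at least $\Delta$. Lemma 2 applies, and Lemma 8 bounds the cost of each rollout step.

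*Lower bound.* Let the states be words of length $k-1$ over the action set. An action appends its letter and deletes the first letter. There are $A^k$ state–action pairs, and each can be reached from every pair in exactly $k$ steps. Take $Q_1\equiv\Gamma$ and $Q_2\equiv0$.

In the null task every reward is $(1-\gamma)\eta$. Then $Q^*\equiv\eta$, so the correct answer is 2.

For a pair $z$, let $t_z\le k$ be its shortest return time. Define task $M_z$ by adding $\Gamma(1-\gamma^{t_z})\le2\eta$ to the reward at $z$. Rewards remain in $[0,1]$. In $M_z$, every pair $y$ has

$$Q^*(y)=\eta+\gamma^{\operatorname{dist}(y,z)}\,\Gamma\in[\Gamma-\eta,\Gamma+\eta],$$

so the correct answer is 1.

The null task and $M_z$ differ only at $z$. An algorithm that succeeds on both with probability $2/3$ must query $z$ in the null task with probability at least $1/3$. Summing over $z$ gives $A^k/3$. □

## 6. CONCLUSION AND FUTURE WORK

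We have determined when a library of approximate Q-functions makes a task easy to recognize. With restarts at informative pairs, the cost is independent of the state space below the error $\eta^*$. Above that error it has the same worst-case order, $N/\log N$, as estimating an optimal value with no library. A simulator removes the dependence on $N$, at a cost exponential in $\log_\gamma(1-2\eta/\Gamma)$.

Our results leave open the boundary case $\eta=\eta^*$. Also, the bounds above the threshold match in $N$ only. The constant in Theorem 1(b) is at least exponential in the effective horizon, so Algorithm 3 is not a practical method. Whether the logarithmic saving can be had with polynomial dependence on the horizon is a natural next question.
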